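# Sequential Quadratic Fitting in Several Variables without Geometry-Improving Steps

Claude

*Autonomous unpublished manuscript*

We study the minimization of a function of $n\ge2$ variables by a rule that fits a convex quadratic to the last $n+1$ function values, evaluates at its minimizer, and discards the oldest point. When the Hessian of the quadratic is fixed, the start is nondegenerate and no step vanishes, the steps run through $n+2$ fixed directions, whatever the objective. For objectives that are bounded below and have a Lipschitz gradient, a suitably shaped start and a large enough fixed Hessian drive the gradient to zero from almost every initial point and step length. Near a nondegenerate minimizer of a smooth objective, after a start-up of $O(n^2)$ evaluations, a damped least-squares Hessian gives R-order $1+(2+o(1))n^{-2}\log n$ per evaluation. Both versions are deterministic, and neither spends an evaluation on repairing the interpolation set.

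## Introduction

A simple way to minimize a function of one variable is to pass a polynomial through the latest function values, move to its minimizer, and forget the oldest value. With parabolas the order of convergence is $1.324\ldots$ [2], [8]. Tamir [15] analyzed this sequential fitting for every degree, under a regularity assumption on the errors, and found orders increasing to the Golden Section Ratio. The scheme is economical because each evaluation is both a trial of the predicted minimizer and a datum for the next fit.

In several variables the two purposes appear to conflict. The trial points may collapse toward a hyperplane, and the fit then loses its gradient information. Interpolation methods therefore add geometry-improving evaluations [6]. This is true of Powell's convergent method with $n+1$ points [13] and of the recent methods with complexity guarantees [4], [5]. Other remedies constrain the step [10] or use randomization [11]. Fasano, Morales and Nocedal [7] observed good numerical performance with no geometry phase. Scheinberg and Toint [14] then gave examples in which ignoring the geometry causes failure, and designed a method that confines geometry steps to a criticality stage.

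We show that the sequential rule itself can maintain the geometry. Let $f:\mathbb R^n\to\mathbb R$, $n\ge2$, and suppose $X_k=\{x_{k-n},\dots,x_k\}$ is affinely independent. Given a positive definite matrix $B$, there is a unique quadratic $P_k$ with

$$\nabla^2P_k=B,\qquad P_k(x_j)=f(x_j),\quad j=k-n,\dots,k. \tag{1}$$

The next point is defined by

$$\nabla P_k(x_{k+1})=0, \tag{2}$$

and it always replaces $x_{k-n}$. We call this the Sequential Quadratic Fitting Algorithm (SQFA). It uses one function value per step and has no trust region, line search or acceptance test.

We prove global convergence for a large fixed $B$ and a suitably shaped start. We also prove local superlinear convergence when $B$ is estimated from values already computed. We know of no earlier result of either kind for a deterministic method in several variables whose evaluations, after the start, are all made at exact unconstrained minimizers of interpolants.

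Two earlier ideas enter. One is the conjugacy behind Powell's parallel subspace property [12]. The other concerns the case where $f$ is constant and $B=I$, so that $x_{k+1}$ is the circumcenter of $X_k$. Goddyn's conjecture on such sequences was proved by Ardanuy [1] and by Kanda and Koizumi [9]. For constant $f$, the periodicity of directions, the multiplier $r$ and the regular cycle used below all appear in [9]. Our starting point is that the periodicity survives for every $f$.

## Global Convergence and Order of Convergence

All norms are Euclidean, and arithmetic is exact. Put $p=n+2$ and write

$$x_{j+1}-x_j=\sigma_ju_j,\quad |u_j|=1,\qquad \bar x_j=\tfrac12(x_j+x_{j+1}),\qquad y_j=\frac{f(x_{j+1})-f(x_j)}{\sigma_j}.$$

A difference quotient of a quadratic equals its directional derivative at the midpoint. Hence (1)–(2) say that $x_{k+1}$ solves

$$u_j\cdot B(x-\bar x_j)+y_j=0,\qquad j=k-n,\dots,k-1. \tag{3}$$

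If $x_k$ and $x_{k+1}$ are generated with the same $B$, they satisfy $n-1$ common equations. Subtracting gives

$$u_j\cdot B(x_{k+1}-x_k)=0,\qquad j=k-n,\dots,k-2. \tag{4}$$

The function values have disappeared from (4).

**DEFINITION.** A *cycle* is a sequence of unit vectors $u_k\in\mathbb R^n$ such that any $n$ consecutive ones are independent, $u_j\cdot u_k=0$ for $2\le k-j\le n$, and $c_k=u_k\cdot u_{k+1}<0$. Put $\gamma_k=-1/(2c_k)$. The *multiplier* $r$ is the product of $p$ consecutive $\gamma_k$.

Lemma 1 below shows that every cycle satisfies $u_{k+p}=-u_k$, so $r$ is well defined. The *regular cycle*, constructed in Appendix A, has $\gamma_k=\cos(\pi/p)$ for all $k$, and thus $r<1$.

A fixed $B$ can be reduced to $\beta I$ by a linear change of variables.

**THEOREM 1.** *Let $B=\beta I$ and let $f$ be any real function. Suppose that $X_n,\dots,X_{2n}$ are affinely independent. Then there is a cycle such that, for $k\ge n$ and as long as no step vanishes, $X_k$ is affinely independent and*

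$$x_{k+1}=x_k+\sigma_ku_k,\qquad \sigma_{k+1}=\gamma_k\Big(\sigma_k+\frac2\beta\,y_k\Big). \tag{5}$$

*Conversely, take any cycle, any $x_0$ and any $\sigma_0\neq0$. As long as no $\sigma_k$ vanishes, the sequence defined by (5) for $k\ge0$ is the run of the SQFA started from its first $n+1$ points.*

In particular the matrices of the systems (3) have bounded condition numbers, however unequal the step lengths become. For differentiable $f$ we continue (5) through a vanishing step by setting $y_k=u_k\cdot\nabla f(x_k)$. The next theorem shows that this convention is almost never used.

*Assumption 1.* The function $f$ has a finite infimum $f_*$, and $\nabla f$ is Lipschitz on $\mathbb R^n$ with constant $L>0$.

**THEOREM 2.** *Fix a cycle and generate $\{x_k\}$ by (5).*

*(a) If $r<1$, there are constants $C_0>1$ and $C_1$, depending only on the cycle, with the following property. Under Assumption 1, if $\beta\ge C_0L$, then for all $(x_0,\sigma_0)$*

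$$\sum_{k\ge0}\big(|\nabla f(x_k)|^2+\beta^2\sigma_k^2\big)\le C_1\beta\big(f(x_0)-f_*+\beta\sigma_0^2\big), \tag{6}$$

*and for almost all $(x_0,\sigma_0)$ no step vanishes.*

*(b) For the regular cycle one can take $C_0=O(n)$ and $C_1=O(n^3)$.*

*(c) If $r>1$, $f(x)=|x|^2/2$ and $\beta$ is large enough, then $\{x_k\}$ is unbounded for almost all $(x_0,\sigma_0)$.*

Thus the regular cycle, with $\beta=C_0L$ and $\beta\sigma_0^2\le f(x_0)-f_*$, reaches $|\nabla f|\le\epsilon$ within $O(n^4L(f(x_0)-f_*)\epsilon^{-2})$ steps. If $f$ is also strongly convex, convergence is R-linear. Indeed, with $E_k=f(x_k)-f_*+\beta\sigma_k^2$, applying (6) from index $k$ gives $\sum_{j\ge k}E_j\le CE_k$, so these tail sums decrease geometrically.

For superlinear convergence we let $B$ vary.

*Assumption 2.* We have $\nabla f(\alpha)=0$, the matrix $H=\nabla^2f(\alpha)$ is positive definite, and $\nabla^2f$ is Lipschitz near $\alpha$.

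Let $m=\lceil(n+1)/2\rceil$ and $W=2m+4$. Let $\lambda_n\in(1,2)$ be the positive root of

$$\lambda^{m+2}-\lambda^{m+1}-1=0. \tag{7}$$

Divide the indices $0,1,2,\dots$ into consecutive blocks $I_0,I_1,\dots$ whose lengths are alternately $m$ and $n+1-m$. Let $t(j)$ be the number of the block containing $j$. Choose $1<\lambda<\lambda_n$ and a small $\Delta>0$, and for all integers $t$ put

$$R_t=\Delta^{\lambda^{t/2}},\qquad \eta_t=R_t/R_{t-2}.$$

The *variable metric SQFA* is specified as follows.

1. *Start.* Given a guess $z_0$, interpolate $f$ by a quadratic at $z_0$, $z_0\pm\Delta e_i$ and $z_0+\Delta(e_i+e_j)$, $i<j$, where the $e_i$ are the coordinate vectors. Let $A_0$ be its Hessian and $z$ its minimizer. With $\{u_i^*\}$ the regular cycle, put
$$x_j=z-\sum_{i=j}^nR_{t(i)}A_0^{-1/2}u_i^*,\qquad j=0,\dots,n.$$

2. *Steps.* For $t\ge2$, generate the points of block $t$ by (1)–(2) with $B=(1+\eta_t)A_t$.

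3. *Hessians.* For $t<W$ take $A_t=A_0$. For $t\ge W$, let $A_t$ be the Hessian of a quadratic $q$ minimizing
$$\sum_jR_{t(j)}^{-4}\big(u_j\cdot\nabla q(\bar x_j)-y_j\big)^2, \tag{8}$$
where the sum is over $j$ with $j,j+1\in I_{t-W}\cup\dots\cup I_{t-1}$.

4. *Ties.* If (2) returns $x_{k+1}=x_k$, add $R_t\nu\nu^T$ to $B$ for the rest of the block and solve again before evaluating $f$. Here $\nu$ is a unit normal to the hyperplane through $x_{k-n},\dots,x_{k-1}$.

The *R-order* is the supremum of the numbers $\rho\ge1$ with $\limsup|x_k-\alpha|^{1/\rho^k}<1$. It is called the average order in [15].

**THEOREM 3.** *Let Assumption 2 hold and let $1<\lambda<\lambda_n$. For every sufficiently small $\Delta$ and every $z_0$ with $|z_0-\alpha|\le\Delta$, the variable metric SQFA is well defined and converges to $\alpha$ with R-order exactly $\lambda^{1/(n+1)}$ per function evaluation. Moreover,*

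$$\lambda_n^{1/(n+1)}=1+(2+o(1))\frac{\log n}{n^2}\qquad(n\to\infty).$$

Some values are listed below.

| $n$ | $\lambda_n$ | $\lambda_n^{1/(n+1)}$ |
|---|---|---|
| 2 | 1.380 | 1.113 |
| 3 | 1.380 | 1.084 |
| 5 | 1.325 | 1.048 |
| 10 | 1.232 | 1.019 |
| 20 | 1.163 | 1.007 |

For comparison, consider the finite-difference Newton method in which one Hessian serves for $k$ steps. This is Shamanskii's device; see [3]. It raises the error to the power $k+1$ at a cost of about $n^2/2+kn$ values. The best choice of $k$ gives order $1+(2+o(1))n^{-2}\log n$ per value. The SQFA attains the same leading term while making every evaluation after the start at a predicted minimizer. Theorem 3 has no exceptional set of starting points, and it needs no nonvanishing higher derivative or assumed behavior of the errors.

We now prove Theorem 1 and parts (a) and (c) of Theorem 2. Part (b) is proved in Appendix A and Theorem 3 in Appendix B.

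**LEMMA 1.** *Let $u_0,\dots,u_{n-1}$ be independent unit vectors whose Gram matrix is tridiagonal, with negative entries next to the diagonal. Then they extend to a unique cycle. Every cycle satisfies $u_{k+p}=-u_k$.*

**PROOF.** The vector $u_n$ must be orthogonal to $u_0,\dots,u_{n-2}$. It is then not orthogonal to $u_{n-1}$, and $c_{n-1}<0$ fixes its sign. Write $u_n=\sum_{i<n}a_iu_i$. If $a_0=0$, inner products with $u_0,\dots,u_{n-2}$ give in turn $a_1=\dots=a_{n-1}=0$, which is impossible. So $u_1,\dots,u_n$ satisfy the hypothesis, and the construction continues.

Both $u_k$ and $u_{k+p}$ are orthogonal to the $n-1$ independent vectors $u_{k+2},\dots,u_{k+n}$, so $u_{k+p}=\pm u_k$. This is the argument of [9, Lemma 4.3]. Since all $c_k$ are negative, the sign does not depend on $k$. If it were positive, the Gram matrix of one period would be irreducible with nonpositive off-diagonal entries. Its least eigenvalue would then be simple by the Perron–Frobenius theorem. But that matrix is positive semidefinite of rank $p-2$. ∎

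**PROOF OF THEOREM 1.** The steps with indices $n,\dots,2n-1$ are independent, and by (4) their Gram matrix is tridiagonal. For $n<k<2n$, the vector $u_k$ is orthogonal to all members of the basis $u_{k-n},\dots,u_{k-1}$ except possibly the last. Hence $u_k\cdot u_{k-1}\ne0$. After a choice of signs, Lemma 1 extends these directions to a cycle.

By (4) and induction, each later step is a multiple of the next vector of the cycle. Thus $X_k$ is affinely independent as long as the steps are nonzero. Equation (3) with $j=k-1$ reads

$$\beta\big(\tfrac12\sigma_{k-1}+c_{k-1}\sigma_k\big)+y_{k-1}=0,$$

which is (5).

Conversely, (5) says that $x_{j+2}$ satisfies equation $j$ of (3). The next $n-1$ steps are orthogonal to $u_j$, so $x_{j+3},\dots,x_{j+n+1}$ satisfy it too. Hence $x_{k+1}$ solves (3) for every $k\ge n$. ∎

In the proof of Theorem 2 we replace $f$ by $2f/\beta$. Then $\beta=2$, and the hypothesis on $\beta$ says that $L$ is small.

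Call a sequence *antiperiodic* if it changes sign under a shift by $p$. Since $1+r\ne0$, the recurrence $w_k=u_k+\gamma_kw_{k+1}$ has a unique antiperiodic solution. By (5), the points $\zeta_k=x_k+\sigma_kw_k$ satisfy

$$\zeta_{k+1}-\zeta_k=\gamma_ky_kw_{k+1}. \tag{9}$$

Define the linear map $D(g)=\sum_{k=0}^{p-1}\gamma_k(u_k\cdot g)w_{k+1}$. It is the displacement of $\zeta_k$ over one period when $f(x)=g\cdot x$.

**LEMMA 2.** *There is $a>0$ such that $g\cdot D(g)\le-a|g|^2$ for all $g$.*

**PROOF.** For $y_k=u_k\cdot g$, the recurrence (5) has an antiperiodic solution $\sigma$. It satisfies $y_k=-\sigma_k-2c_k\sigma_{k+1}$. Since $\sigma_kw_k$ is periodic, $D(g)=\sum\sigma_ku_k$, where sums are over one period. Therefore

$$g\cdot D(g)=\sum\sigma_ky_k=-\sum(\sigma_k^2+2c_k\sigma_k\sigma_{k+1})=-|D(g)|^2 .$$

It remains to show that $D$ is injective. The antiperiodic sequences $\tau$ with $\sum\tau_ku_k=0$ form a space of dimension $p-n=2$. Taking inner products with $u_k$ shows that they solve

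$$c_{k-1}\tau_{k-1}+\tau_k+c_k\tau_{k+1}=0,$$

so they are all the solutions of this recurrence. If $D(g)=0$, then $\sigma$ is one of them, and $y_k=c_{k-1}\sigma_{k-1}-c_k\sigma_{k+1}$. For every solution $\tau$ we get

$$0=\sum\tau_ky_k=\sum c_k(\tau_{k+1}\sigma_k-\tau_k\sigma_{k+1}).$$

The summand on the right is the Wronskian of $\tau$ and $\sigma$, which does not depend on $k$. It vanishes for all $\tau$, so $\sigma=0$. Then $y=0$ and $g=0$. ∎

**PROOF OF THEOREM 2(a), (c).** Constants here depend only on the cycle, and we assume $L\le1$. Let $\zeta,\sigma$ be the values at the start of a period, let $\zeta',\sigma'$ be the values $p$ steps later, and put $g=\nabla f(\zeta)$.

By induction over the period, $|\sigma_k|$, $|y_k|$ and $|x_k-\zeta|$ are $O(|\sigma|+|g|)$. Hence $y_k=u_k\cdot g+O(L(|\sigma|+|g|))$. From (9), Lemma 2 and (5),

$$f(\zeta')\le f(\zeta)-a|g|^2+CL(\sigma^2+|g|^2),\qquad |\sigma'|\le(r+CL)|\sigma|+C|g|.$$

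If $r<1$ and $L$ is small, the second inequality gives $\sigma'^2\le(1-b)\sigma^2+C'|g|^2$ with $b>0$. For small $L$, the quantity $f(\zeta)+a\sigma^2/(2C')$ therefore decreases in each period by at least a fixed multiple of $\sigma^2+|g|^2$.

The terms of (6) belonging to that period are $O(\sigma^2+|g|^2)$. Also, the standard inequality

$$|\nabla f|^2\le2L(f-f_*) \tag{10}$$

gives $f(\zeta_0)-f_*=O(f(x_0)-f_*+\sigma_0^2)$. Summing over periods proves (6).

Next, $y_k=\int_0^1u_k\cdot\nabla f(x_{k+1}-s\sigma_ku_k)\,ds$. This is Lipschitz in $x_{k+1}$, and it is Lipschitz in $\sigma_k$ with constant $L/2<1$. So each map $(x_k,\sigma_k)\mapsto(x_{k+1},\sigma_{k+1})$ is a bi-Lipschitz bijection of $\mathbb R^{n+1}$. The starts leading to $\sigma_k=0$ for some $k$ thus form a null set. This proves (a).

In (c), the map advancing $(x,\sigma)$ by $2p$ steps is linear and depends continuously on $1/\beta$. At $1/\beta=0$ it has the eigenvalue $r^2>1$. For large $\beta$ its spectral radius exceeds $1$, so the starts with bounded orbits lie in a proper subspace. If $\{x_k\}$ is bounded, then so is $\{\sigma_k\}$, and (c) follows. ∎

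We close this section with the limits of these results. Theorems 2 and 3 use different choices of $B$, and we have not joined them into one run without a restart. The factor $n^4$ in the global bound is larger than that available with finite differences or geometry steps [4]. We make no claim about the variant in which the entire Hessian is fixed at every step by undamped interpolation at the last $(n+1)(n+2)/2$ points.

## Appendix A. The Regular Cycle and the Global Bound

Let $\theta=\pi/p$, $\gamma=\cos\theta$ and $\kappa=\sin\theta$. Then $2\gamma^2\ge1$, $\kappa\ge1/n$ and $\kappa\sqrt p\le2$.

On the $p$-dimensional space of antiperiodic sequences, consider the symmetric operator

$$a_k\mapsto a_k-\frac{a_{k-1}+a_{k+1}}{2\gamma}.$$

Its eigenvectors are $e^{i\omega k}$, with $\omega$ an odd multiple of $\theta$, and its eigenvalues are $\mu=1-\cos\omega/\gamma$. The eigenvalues for $\omega=\pm\theta$ vanish. The others are at least $1-\cos3\theta/\gamma=4\kappa^2$.

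The operator is therefore the Gram matrix of $p$ unit vectors spanning $\mathbb R^n$, which we extend antiperiodically. A nonzero element of the kernel cannot vanish at two consecutive indices, so any $n$ consecutive vectors are independent. This is the regular cycle. In this appendix we denote it by $\{u_k\}$.

Put $v_k=\sum_{i\ge1}\gamma^{i-1}u_{k-i}$, so that $u_k=v_{k+1}-\gamma v_k$. For $\mu\ne0$,

$$|e^{i\omega}-\gamma|^2=\kappa^2+2\gamma^2\mu\ge\max(\mu,5\kappa^2).$$

Thus the Gram matrix of one period of the $v_k$ has norm at most $1$. The sequence $u_k\cdot g$ contains only frequencies with $\mu\ne0$. Summing over a period, we obtain

$$\sum(u_k\cdot g)^2\ge4\kappa^2|g|^2,\qquad \sum(u_k\cdot g)^2\ge5\kappa^2\sum(v_k\cdot g)^2. \tag{A.1}$$

**PROOF OF THEOREM 2(b).** With $\beta=2$, we may assume $L\le\varepsilon\kappa$, where $\varepsilon$ is a small absolute constant. All constants $C$ below are absolute. Define

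$$S(x,v,h)=\int_0^1v\cdot\nabla f(x-shv)\,ds,\qquad\text{so that}\qquad hS(x,v,h)=f(x)-f(x-hv).$$

Put

$$\psi_k=S(x_k,v_k,\gamma\sigma_k),\qquad \xi_k=\sigma_k-\gamma\psi_k,\qquad d_k=\sigma_k-\gamma\sigma_{k+1}=\kappa^2\sigma_k-\gamma^2y_k,$$

and introduce the points

$$z_k=x_k-\gamma\sigma_kv_k=x_{k+1}-\sigma_kv_{k+1}.$$

They satisfy $z_{k+1}-z_k=d_kv_{k+1}$. Splitting $f(x_{k+1})-f(z_k)$ at $x_k$ gives $S(x_{k+1},v_{k+1},\sigma_k)=y_k+\gamma\psi_k$, and this also holds when $\sigma_k=0$. Therefore

$$|\xi_{k+1}-\gamma\xi_k|=\gamma|y_k+\gamma\psi_k-\psi_{k+1}|\le\tfrac12L|d_k|. \tag{A.2}$$

Let $N$ be a multiple of $p$, and let $\|\cdot\|$ be the $\ell^2$ norm over $0\le k<N$. Put $Y=\|y\|$ and $Z=\kappa\|\sigma\|$, so that $\|d\|\le Y+Z$. Solve the recurrence (A.2) and use $1-\gamma\ge\kappa^2/2$ and $\sum_{i\ge0}\gamma^{2i}=\kappa^{-2}$. This gives

$$\max\big(\kappa\|\xi\|,\ |\xi_N|\big)\le|\xi_0|+\varepsilon(Y+Z). \tag{A.3}$$

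Divide $[0,N)$ into periods. For $k$ in the period $J$ starting at $j$, put $g_k=\nabla f(z_j)$. The triangle with vertices $z_k,x_k,x_{k+1}$ lies within $(\sum_Jd_i^2)^{1/2}+|\sigma_k|$ of $z_j$. Hence each of the three sequences

$$y_k-u_k\cdot g_k,\qquad \psi_k-v_k\cdot g_k,\qquad \nabla f(x_k)-g_k \tag{A.4}$$

has norm at most $L(\sqrt p\,\|d\|+\|\sigma\|)\le3\varepsilon(Y+Z)$. By the second inequality of (A.1), and by (A.3),

$$Z\le\gamma\kappa\|\psi\|+\kappa\|\xi\|\le\frac{\gamma Y}{\sqrt5}+7\varepsilon(Y+Z)+|\xi_0|.$$

For small $\varepsilon$ it follows that

$$Z\le\tfrac12\gamma Y+2|\xi_0|. \tag{A.5}$$

Squaring (5) gives $\gamma^{-2}\sigma_{k+1}^2=\sigma_k^2+2(f(x_{k+1})-f(x_k))+y_k^2$. Summing over $k<N$,

$$Y^2+2(f(x_N)-f_*)\le2(f(x_0)-f_*)+\gamma^{-2}(Z^2+\sigma_N^2). \tag{A.6}$$

Since $|\psi_k|\le|\nabla f(x_k)|+L|\sigma_k|$, inequality (10) yields

$$\sigma_N^2\le C\big(\xi_N^2+\varepsilon(f(x_N)-f_*)\big),\qquad \xi_0^2\le C\big(\sigma_0^2+f(x_0)-f_*\big).$$

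Insert these bounds, (A.3) and (A.5) into (A.6). On the right, the coefficient of $Y^2$ is at most $\frac12+C\varepsilon^2$, and that of $f(x_N)-f_*$ is at most $C\varepsilon$. Both terms can be absorbed on the left. With (A.5) this gives

$$Y^2+Z^2\le C\big(f(x_0)-f_*+\sigma_0^2\big).$$

Finally, the first inequality of (A.1) and the bounds on (A.4) give

$$\sum_{k<N}|\nabla f(x_k)|^2\le Cp\kappa^{-2}(Y^2+Z^2),$$

while $\|\sigma\|^2=\kappa^{-2}Z^2$. Letting $N\to\infty$ proves (6) with $C_1=O(n^3)$. ∎

## Appendix B. The Order of the Variable Metric Algorithm

**PROOF OF THEOREM 3.** Use $H^{1/2}(x-\alpha)$ as the variable, so that $\alpha=0$ and $H=I$. Steps (1)–(2) are invariant under this change. The weights in (8) and the size of the tie correction change by bounded factors, which do not affect the proof. Taylor's theorem gives

$$y_j=u_j\cdot\bar x_j+O(|x_j|^2+|x_{j+1}|^2), \tag{B.1}$$

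and (3) becomes

$$u_j\cdot Bx_{k+1}=u_j\cdot(B-I)\bar x_j+O(|x_j|^2+|x_{j+1}|^2),\qquad j=k-n,\dots,k-1. \tag{B.2}$$

The start-up interpolation gives $A_0=I+O(\Delta)$ and $z=O(\Delta^2)=O(R_2)$.

Call a quantity attached to block $t$ *negligible* if it is at most $C^{t+1}\Delta^{a\lambda^{t/2}}$, where $C,a>0$ do not depend on $t$ or $\Delta$. This property survives multiplication by $C^t$ and bounded shifts of $t$. The sum of such a bound over $t\ge0$ tends to zero with $\Delta$. The ratios $R_{t+1}/R_t$ and $\eta_t$ are negligible. So is

$$R_{t-W}/\eta_t=\Delta^{\lambda^{t/2}(\lambda^{-m-2}-1+\lambda^{-1})}, \tag{B.3}$$

because $\lambda<\lambda_n$.

Choose $\delta>0$, depending only on $n$, so that vectors within $\delta$ of $n$ consecutive $\pm u_j^*$ form a uniformly well-conditioned basis. Let $l_t$ be the last index of $I_t$, so that $l_{t+2}=l_t+n+1$. We prove the following statements by induction, in the order in which the algorithm computes the quantities concerned.

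* **(i)** $|x_j|\le K^{t+1}R_t$ for $j\in I_t$, and $|x_{l_t}|\ge K^{-t-1}R_t$.
* **(ii)** Each step is nonzero, and $u_k$ is within $\delta$ of $\pm u_k^*$. The products $u_j\cdot u_k$ with $2\le k-j\le n$ are negligible. For $k\ge p$, so is the distance from $u_k$ to $\pm u_{k-p}$.
* **(iii)** $|A_t-I|\le C^{t+1}R_{t-W}$.

The constant $K$ depends only on $n$ and is fixed first. The other constants are fixed next, and $\Delta$ last.

The start satisfies (i) for $t=0,1$ if $K\ge2(n+1)$, and it satisfies (ii) for $k<n$. It also gives (iii) for $t<W$, since then $\Delta\le R_{t-W}$. By (iii) and (B.3), every matrix used in block $t$, including tie corrections, has the form

$$B=I+\eta_t(I+F),\qquad |F|\text{ negligible}. \tag{B.4}$$

In particular it is positive definite.

*Sizes of the points.* Let $k+1\in I_t$, $t\ge2$. The points of $X_k$ lie in blocks $t-2,t-1,t$, so their norms are at most $K^{t-1}R_{t-2}$. Since $R_{t-2}/\eta_t$ is negligible, (B.2), (B.4) and (ii) give

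$$|x_{k+1}|\le C_n\eta_tK^{t-1}R_{t-2}=C_nK^{t-1}R_t,$$

where $C_n$ depends only on $n$.

If $k+1=l_t$, use (B.2) with $j=k-n=l_{t-2}$. The ratio $|x_{j+1}|/|x_j|$ is negligible. Thus the right side has modulus $\frac12\eta_t|x_j|$, up to a negligible relative error. Hence $|x_{l_t}|\ge\frac14\eta_t|x_{l_{t-2}}|$. Taking $K^2\ge\max(C_n,4)$ proves (i).

*Directions within a block.* Let $k,k+1\in I_t$, $t\ge2$. A tie correction leaves equations $j\le k-2$ of (3) unchanged, because $\nu\cdot u_j=0$ for these $j$. At $x=x_k$ it changes the left side of equation $k-1$ by

$$\tfrac12R_t\sigma_{k-1}(\nu\cdot u_{k-1})^2\ne0.$$

So the step is nonzero and (4) holds, with or without a correction. By (B.4), $|u_j\cdot u_k|\le2\eta_t$ for $k-n\le j\le k-2$.

*Directions between blocks.* Let $k=l_{t-1}$. By (i), $|x_{k+1}|/|x_k|$ is negligible. Thus no tie occurs, and $u_k$ differs negligibly from $\pm x_k/|x_k|$.

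If $t=2$, then $k=n$, and the formula for $x_n$ shows that $u_n$ differs negligibly from $\pm u_n^*$.

If $t\ge3$, apply (B.2) to the generation of $x_k$, with its matrix $B$. The indices $j=k-n,\dots,k-2$ belong to blocks $t-2$ or later, while $|x_k|\ge K^{-t}\eta_{t-1}R_{t-3}$. Therefore

$$\frac{|u_j\cdot Bx_k|}{|x_k|}\le CK^{2t}\frac{R_{t-2}}{R_{t-3}},$$

and $u_j\cdot u_k$ is again negligible.

*Accumulated drift.* For $k\ge p$, both $u_k$ and $u_{k-p}$ have negligible products with the uniformly independent vectors $u_{k-n},\dots,u_{k-2}$. So they agree up to sign and a negligible error. The same argument compares $u_{n+1}$ with $u_{n+1}^*$. Summing these errors along each residue class modulo $p$ gives less than $\delta$ when $\Delta$ is small. This proves (ii).

*The Hessian estimate.* Let $t\ge W$, and write the gradient of a minimizer of (8) as $x+Gx+w$, where $G=A_t-I$. By (B.1) and (i), the quadratic $|x|^2/2$ gives (8) a value at most $C^t$. The minimum is no larger, so every $j$ in (8) satisfies

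$$|u_j\cdot(G\bar x_j+w)|\le C^tR_{t(j)}^2. \tag{B.5}$$

The last $n$ of these inequalities involve only blocks $t-2$ and $t-1$. They give

$$|w|\le C^t\big(R_{t-2}^2+R_{t-2}|G|\big).$$

Now let $t-W\le b\le t-3$, $l=l_b$ and $j=l-d\in I_b$. Then

$$\bar x_j=x_{l+1}-\tfrac12\sigma_ju_j-\sum_{j<i\le l}\sigma_iu_i.$$

Here $|x_{l+1}|\le C^tR_{b+1}$, every $|\sigma_i|\le C^tR_b$, and $|\sigma_l|\ge C^{-t}R_b$.

For each residue $i$ modulo $p$, fix one direction $\tilde u_i$ among those occurring in (8). By (ii), the others in its class agree with it up to sign and negligible errors. Put $h(i,d)=|\tilde u_i\cdot G\tilde u_{i+d}|$. Substitute the expression for $\bar x_j$ and the bound for $w$ into (B.5), and divide by $|\sigma_l|$. We obtain

$$h(l-d,d)\le C^t\Big(E+\sum_{0\le d'<d}h(l-d,d')\Big),\qquad 0\le d<|I_b|, \tag{B.6}$$

where $E=R_{t-W}+\omega_t|G|$ and $\omega_t$ is negligible.

The range of $b$ contains $m+1$ blocks of each parity, and $l_{b+2}\equiv l_b-1\pmod p$. So the last indices of the even blocks fill an arc $\Lambda$ of $m+1$ consecutive residues. Those of the odd blocks fill $\Lambda-m$ or $\Lambda-(m+1)$. Since $2m+1\ge p$, every residue is the last index of one of these blocks.

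Each block has length at least $n+1-m$. Induction on $d$ in (B.6) therefore gives

$$h(i,d)\le C^tE\qquad\text{for all } i \text{ and } 0\le d\le n-m.$$

There are now two cases.

* If $n$ is odd, then $n-m=(n-1)/2$. By the symmetry of $G$, we have bounded the products of $G\tilde u_i$ with the $n$ consecutive directions centered at $i$.
* If $n$ is even, we have bounded $n-1$ such products. The even blocks have length $m=n/2+1$, so (B.6) also gives $h(l-n/2,n/2)\le C^tE$ for $l\in\Lambda$. The arcs $\Lambda$ and $\Lambda-n/2$ cover all residues, since $m+1+n/2=p$. Each $i$ thus gains one more adjacent product.

In both cases $|G\tilde u_i|\le C^tE$ for every $i$. Hence

$$|G|\le C^t\big(R_{t-W}+\omega_t|G|\big).$$

For small $\Delta$ we have $C^t\omega_t\le\frac12$ for all $t$. This proves (iii) and completes the induction.

*The order.* Since $t(k)=2k/(n+1)+O(1)$, statement (i) gives $-\log|x_k|\ge c\lambda^{k/(n+1)}$ for some $c>0$ and all large $k$. Along the last indices of the blocks it gives the reverse inequality with another constant. The R-order is therefore exactly $\lambda^{1/(n+1)}$.

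Finally, (7) reads $\lambda_n^{m+1}(\lambda_n-1)=1$. At $\lambda=1+c(\log m)/m$, the increasing function $\lambda^{m+1}(\lambda-1)$ tends to $0$ if $0<c<1$ and to infinity if $c>1$. Hence

$$\log\lambda_n\sim\frac{\log m}{m}\sim\frac{2\log n}{n},$$

which gives the stated asymptotic formula. ∎

## References

1. Ardanuy, R. L., "On Goddyn's Iterated Circumcenters Conjecture," *Arhimede Mathematical Journal*, Vol. 10 (2023), pp. 134–144.
2. Brent, R. P., *Algorithms for Minimization without Derivatives*, Prentice-Hall, 1973.
3. ———, "Some Efficient Algorithms for Solving Systems of Nonlinear Equations," *SIAM J. Numer. Anal.*, Vol. 10 (1973), pp. 327–344.
4. Chaudhry, A. and Scheinberg, K., "On Complexity of Model-Based Derivative-Free Methods," arXiv:2510.14935, 2025.
5. ———, ——— and Sun, S., "Powell-Style Model-Based Derivative-Free Optimization with Complexity Guarantees," arXiv:2609.09441, 2026.
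6. Conn, A. R., Scheinberg, K. and Vicente, L. N., *Introduction to Derivative-Free Optimization*, SIAM, 2009.
7. Fasano, G., Morales, J. L. and Nocedal, J., "On the Geometry Phase in Model-Based Algorithms for Derivative-Free Optimization," *Optim. Methods Softw.*, Vol. 24 (2009), pp. 145–154.
8. Jarratt, P., "An Iterative Method for Locating Turning Points," *Computer J.*, Vol. 10 (1967), pp. 82–84.
9. Kanda, S. and Koizumi, J., "On Iterated Circumcenter Sequences," arXiv:2407.19767, 2024.
10. Marazzi, M. and Nocedal, J., "Wedge Trust Region Methods for Derivative Free Optimization," *Math. Programming*, Vol. 91 (2002), pp. 289–305.
11. Menickelly, M., "Avoiding Geometry Improvement in Derivative-Free Model-Based Methods via Randomization," arXiv:2305.17336, 2023.
12. Powell, M. J. D., "An Efficient Method for Finding the Minimum of a Function of Several Variables without Calculating Derivatives," *Computer J.*, Vol. 7 (1964), pp. 155–162.
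13. ———, "On the Convergence of Trust Region Algorithms for Unconstrained Minimization without Derivatives," *Comput. Optim. Appl.*, Vol. 53 (2012), pp. 527–555.
14. Scheinberg, K. and Toint, Ph. L., "Self-Correcting Geometry in Model-Based Algorithms for Derivative-Free Unconstrained Optimization," *SIAM J. Optim.*, Vol. 20 (2010), pp. 3512–3532.
15. Tamir, A., "Line Search Techniques Based on Interpolating Polynomials Using Function Values Only," *Management Science*, Vol. 22, No. 5 (1976).
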